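# Posterior concentration in spatio-temporal Hawkes processes when the triggering kernel has zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process priors for Hawkes processes are often passed through a strictly positive link function, although the triggering kernel to be estimated may vanish. We determine what its zeros cost. Consider $n$ independent sequences in $D$ space-time dimensions, an $\alpha$-Hölder kernel, a Matérn prior of regularity $\tau$, and the softplus, sigmoid or exponential link. Up to logarithms, the worst-case concentration rate in a Hellinger-type loss is exactly $n^{-r}$, where
$$r=\min\Big\{\frac{\tau}{2\tau+D},\ \frac{\alpha}{2\alpha+2\tau+D},\ \frac{q+1/2}{2q+2\tau+D}\Big\}.$$
Here $q=2$ for kernels with a non-negative $\alpha$-Hölder extension beyond their range, and $q=1$ in general. We also find the exponent for links with polynomial tails, and prove that no fixed, continuously differentiable, increasing bijective link improves on the softplus. For planar data, no such link and no $\tau$ give an exponent above $1/4$, even for an analytic kernel. A rectifier link restores the classical rate.

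## 1 Introduction

In a Hawkes process (Hawkes, 1971), events arise from a background rate and from a triggering kernel attached to each earlier event. The spatio-temporal version is a standard model for earthquakes, crime and epidemics (Reinhart, 2018). The background is usually positive everywhere, but the kernel need not be. Infectiousness builds up from zero after an infection, and a continuous kernel of finite range vanishes at the edge of that range.

A common Bayesian approach writes both functions as $\sigma(W)$, where $W$ is a Gaussian process (GP) and $\sigma$ is a positive link (Zhou et al., 2020; Liu et al., 2026). Posterior concentration for temporal Hawkes processes has been studied by Donnet et al. (2020), Sulem et al. (2024) and Duverger and Rousseau (2026). The closest work to ours is Miscouridou and Sulem (2026), on repeated spatio-temporal sequences. They allow the kernel to vanish and state the usual rate $n^{-\tau/(2\tau+D)}$ for Matérn priors with $\tau<\alpha$.

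A zero of the kernel corresponds to the latent value $-\infty$. The classical GP theory excludes this by assuming a positive truth (van der Vaart and van Zanten, 2008a; Kirichenko and van Zanten, 2015). Norets and Stenborg Petterson (2026) allow zeros of conditional densities, using a modified series prior. In analysis, Ray and Schmidt-Hieber (2017) study the related loss of regularity in roots of non-negative functions. These results leave open how fast a GP posterior learns a kernel with zeros, and whether a better link can help.

**Contribution.** We answer both questions for Matérn priors, in every dimension and for all $\alpha,\tau>0$. The upper and lower bounds match up to logarithms and reveal two regimes that are absent for positive kernels. They show that the Matérn rate stated by Miscouridou and Sulem fails for some kernels satisfying their assumptions, and they give the rate that replaces it.

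The main tool is a sharp bound on the approximation of non-negative Hölder functions by transformed Sobolev functions. It combines a stopping-time decomposition, in the spirit of Fefferman and Phong (1978), with a sublevel set estimate. The testing argument follows Ghosal et al. (2000), and the use of the first two events of each sequence comes from Miscouridou and Sulem. The method of deriving lower bounds from small prior mass is that of Castillo (2008).

Section 2 describes the model and prior, and Section 3 states the results. Section 4 proves them from lemmas established in the appendices.

## 2 Setup and Methodology

### 2.1 Setup

Let $D=d+1$, $S=[0,1]\times[0,1]^d$ and $K=[0,a]\times[-b,b]^d$, where $0<a,b<1/2$. Points are written $x=(t,s)$. We observe $N=(N^1,\dots,N^n)$, independent copies of a point process on $S$ with conditional intensity
$$\lambda^i_x(f)=\mu(x)+\sum_{x_j\in N^i:\ t_j<t}g(x-x_j),\qquad f=(\mu,g).$$
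The kernel $g$ is a function on $K$, extended by zero. The true parameter is $f_0=(\mu_0,g_0)$, with expectation $\mathbb E_0$.

For $\alpha>0$ put $k=\lceil\alpha\rceil-1$. The space $C^\alpha(\mathbb R^D)$ consists of functions with bounded derivatives up to order $k$, those of order $k$ being $(\alpha-k)$-Hölder. Hölder spaces and $L_2$-Sobolev spaces $H^\beta$ on boxes are defined by restriction from $\mathbb R^D$.

**Definition 1.** The class $\mathcal G_1^\alpha$ consists of the restrictions to $K$ of functions $G\in C^\alpha(\mathbb R^D)$ with $0\le G\le\bar g$ on $K$. The subclass $\mathcal G_2^\alpha$ consists of those for which $G$ can be taken non-negative on all of $\mathbb R^D$.

A kernel in $\mathcal G^\alpha_1$ may vanish linearly at the boundary of $K$, as $te^{-t}$ does. The class $\mathcal G^\alpha_2$ contains every kernel whose extension by zero is $\alpha$-Hölder.

**Assumption 1 (True parameter).** We have $\mu_0\in C^\alpha(S)$, $0<\underline\mu\le\mu_0\le\bar\mu$, and $g_0\in\mathcal G_q^\alpha$ with $q\in\{1,2\}$.

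Besides the $L_1$-norm, we use the loss
$$\|u\|_*=\Big(\int\min(|u|,u^2)\Big)^{1/2}.$$
It satisfies $\|u\|_*\le\|u\|_2$ and $\|u\|_1\le\|u\|_*+\|u\|_*^2$, and the triangle inequality up to a constant. The quantity $\|g-g_0\|_*$ is comparable to $\|\sqrt{1+g}-\sqrt{1+g_0}\|_2$. For a bounded link, it is also comparable to $\|g-g_0\|_2$.

### 2.2 Methodology

The prior $\Pi$ sets $\mu=\sigma(\nu)$ and $g=\sigma(\phi)$. Here $\nu$ and $\phi$ are independent centred Matérn processes on $S$ and $K$, with fixed variances and length scales. Their regularity is $\tau>0$, so their spectral densities are comparable to $(1+|\xi|^2)^{-\beta}$, where
$$\beta=\tau+D/2.$$
The posterior $\Pi(\cdot\mid N)$ is formed with the likelihood
$$L(f)=\prod_{i=1}^n e^{-\int_S\lambda_x^i(f)dx}\prod_{x\in N^i}\lambda^i_x(f).$$

**Assumption 2 (Link).** The function $\sigma$ is a continuously differentiable increasing bijection from $\mathbb R$ onto $(0,\sigma_\infty)$, where $\bar\mu\vee\bar g<\sigma_\infty\le\infty$. We write $\Psi=\sigma^{-1}$.

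This includes every link allowed by Miscouridou and Sulem (2026). Exact rates depend on the left tail of $\sigma$.

**Assumption 3 (Tail index).** The function $\log\sigma$ is Lipschitz and $\Psi$ is infinitely differentiable. For some $\gamma\ge0$, as $y\downarrow0$,
$$\Psi'(y)\asymp y^{-1-\gamma},\qquad \Psi^{(j)}(y)=O(y^{-j-\gamma})\quad(j\ge2).$$

The softplus, scaled sigmoid and exponential links have $\gamma=0$. The link $(z+\sqrt{z^2+4})/2$ has $\gamma=1$.

## 3 Posterior concentration

### 3.1 General results

Define
$$r_1=\frac{\tau}{2\beta},\qquad r_2=\frac{\alpha}{2(1+\gamma)\alpha+2\beta},\qquad r_3=\frac{q+1/2}{2(1+\gamma)q+2\beta},\qquad r=r_1\wedge r_2\wedge r_3 .$$

**Proposition 1 (Upper bound).** Under Assumptions 1–3,
$$\mathbb E_0\,\Pi\big(\|\mu-\mu_0\|_*+\|g-g_0\|_*>n^{-r}(\log n)^3\mid N\big)\to0 .$$

Two fixed kernels show that $r$ is sharp. Neither depends on $n$ or on the prior.

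The first has a zero of order $q$. Let $\vartheta\in C_c^\infty(\mathbb R^D)$ be non-negative with $\vartheta(0)>0$, and put
$$g^{(q)}(t,s)=t^q\vartheta(t,s),$$
scaled to be at most $\bar g$ on $K$. It belongs to $\mathcal G_q^\alpha$ for every $\alpha$. An example is the truncated gamma–Gaussian kernel $c\,t^qe^{-t-|s|^2}$.

The second oscillates close to zero. Take disjoint intervals $I_j\subset[a/4,3a/4]$, $j\ge1$, of length $\asymp j^{-2}$. Let $B_j$ be the product of the middle half of $I_j$ with $[-b/2,b/2]^d$. Choose smooth functions with values in $[0,1]$ as follows:

- $\xi_j$ is supported in $I_j\times[-3b/4,3b/4]^d$, equals one on $B_j$, and satisfies $|\nabla^i\xi_j|\le C_ij^{2i}$;
- $\varpi$ is 2-periodic, equals one on $[0,1/2]$, and vanishes on $[1,3/2]$.

For a small $c_0>0$, set
$$g^{\rm osc}=\sum_{j\ge1}y_j\chi_j^p,\qquad \chi_j(t,s)=\xi_j(t,s)\varpi(2^jt),\qquad y_j=c_02^{-j\alpha},\qquad p=\lceil\alpha\rceil .$$
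The summands have disjoint supports and $|\nabla^i\chi_j|\le C_i2^{ij}$. Hence $g^{\rm osc}\in\mathcal G^\alpha_2$.

We say that the posterior *has exponent $\varrho$* in a loss $\|\cdot\|$ if, for some $C$,
$$\mathbb E_0\,\Pi\big(n^{-\varrho}(\log n)^{-C}\le\|g-g_0\|\le n^{-\varrho}(\log n)^{C}\mid N\big)\to1 .$$

**Proposition 2 (Lower bound).** Suppose Assumptions 1–3 hold.

1. If $g_0=g^{\rm osc}$, the posterior has exponent $r_1\wedge r_2$ in both $\|\cdot\|_*$ and $\|\cdot\|_1$.
2. If $g_0=g^{(q)}$ and $r_3\le r_2$, it has exponent $r_1\wedge r_3$ in $\|\cdot\|_*$. If also $r_3\le r_1$, then for some $C$,
$$\mathbb E_0\,\Pi\big(\|g-g_0\|_1\le n^{-r_3'}(\log n)^{-C}\mid N\big)\to0,\qquad r_3'=\frac{q+1}{2(1+\gamma)q+2\beta}.$$

Thus $r$ is the exact worst-case exponent over $\mathcal G_q^\alpha$ in $\|\cdot\|_*$. It is also the exact worst-case $L_1$ exponent unless $r_3<r_1\wedge r_2$. In that case we only place the $L_1$ exponent between $r_3$ and $r_1\wedge r_2\wedge r_3'$.

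**Remark 3.1.** Here is an informal explanation for $\gamma=0$. The background keeps the noise level fixed, so the likelihood responds to additive errors in $g$. Near zero, however, the prior penalises multiplicative changes. Fitting oscillations of height $h^\alpha$ and width $h$ gains $nh^{2\alpha}$ in log-likelihood and costs $h^{-2\beta}$ in log-prior mass. Resolving a zero of order $q$ down to width $w$ gains $nw^{2q+1}$ and costs $w^{1-2\beta}$. These two balances give $r_2$ and $r_3$.

The next result makes no assumption on the tail of the link.

**Proposition 3 (No link improves on the softplus).** Let $\sigma$ satisfy Assumption 2, let $\mu_0\in[\underline\mu,\bar\mu]$ be constant, and evaluate $r_2,r_3$ at $\gamma=0$. Suppose that $g_0=g^{\rm osc}$ and $\varrho>r_1\wedge r_2$, or that $g_0=g^{(q)}$ and $\varrho>r_1\wedge r_3$. Then
$$\liminf_{n\to\infty}\mathbb E_0\,\Pi\big(\|g-g_0\|_*\le n^{-\varrho}\mid N\big)=0 .$$

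### 3.2 Application to the choice of regularity and link

Take $\gamma=0$. The customary choice $\tau=\alpha$ gives $r\le\alpha/(4\alpha+D)$, in place of $\alpha/(2\alpha+D)$. Since $r_1$ increases with $\tau$ while $r_2$ and $r_3$ decrease, the best $\tau$ is the smaller of the positive roots of
$$2\tau^2+D\tau=\alpha D\qquad\text{and}\qquad2\tau^2+(D-1)\tau=(q+\tfrac12)D .$$
It is always smaller than $\alpha$, and it stays bounded as $\alpha\to\infty$.

For planar data, $D=3$. If $\alpha\ge3$ and $q=2$, the best prior is Matérn-$3/2$ and its exponent is $1/4$. For $q=1$, the best exponent is $1-\sqrt{10}/4\approx0.209$. With a smooth background, Proposition 2 gives the following exponents in $\|\cdot\|_*$.

| $D=3$ | $\tau=1/2$ | $\tau=3/2$ | $\tau=5/2$ |
|---|---|---|---|
| usual exponent $r_1$ | $1/8$ | $1/4$ | $5/16$ |
| $g_0=g^{(2)}$ | $1/8$ | $1/4$ | $5/24$ |
| $g_0=g^{(1)}$ | $1/8$ | $3/16$ | $3/20$ |

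**Remark 3.2.** Proposition 4 of Miscouridou and Sulem (2026) states $L_1$ concentration at rate $n^{-r_1}$ whenever $\tau<\alpha$. The kernel $g^{\rm osc}$ and the softplus link satisfy its assumptions. By Proposition 2, its conclusion fails when $\tau<\alpha<\tau(2\tau+D)/D$. Their proof applies a prior mass bound to $\Psi(g_0\vee\epsilon_n/4)$, whose Hölder norm is not bounded in $n$. This issue does not arise when $\inf_Kg_0>0$, and it does not concern their general Propositions 2 and 3.

The loss disappears if the link may reach zero or sharpen with $n$. Put $r_0=(\alpha\wedge\tau)/(2\beta)$.

**Proposition 4 (Rectifier link).** Under Assumptions 1–3, keep $\mu=\sigma(\nu)$ but set $g=\varsigma_n(\phi)$. Suppose $\varsigma_n\ge0$ is 1-Lipschitz and $\sup_z|\varsigma_n(z)-z_+|\le n^{-1/2}$. Then
$$\mathbb E_0\,\Pi\big(\|\mu-\mu_0\|_*+\|g-g_0\|_*>n^{-r_0}\log n\mid N\big)\to0 .$$

Examples are $z_+$ and $n^{-1/2}\log(1+e^{\sqrt n z})$. For $\tau=\alpha$ the exponent is $\alpha/(2\alpha+D)$. Positive parts were used in mixture priors for Hawkes kernels by Donnet et al. (2020).

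## 4 Proofs

The constants $c,C>0$ may change between lines and never depend on $n$. We write
$$F(\epsilon)=-\log\Pi(\|g-g_0\|_*\le\epsilon),\qquad F_\mu(\epsilon)=-\log\Pi(\|\mu-\mu_0\|_\infty\le\epsilon),$$
and $F_1$ for the analogue of $F$ in $L_1$. For $\epsilon\le1$ we have $F(\epsilon)\ge F_1(2\epsilon)$.

### 4.1 Proof of Proposition 1

We use three lemmas, proved in Appendix B. The first holds for any link.

**Lemma 4.1 (Posterior mass).** For $\epsilon\le\underline\mu/2$, $z\ge1$, any measurable set $E$ and any test $\psi$,
$$\mathbb E_0\Pi(E\mid N)\le\frac Cz+\mathbb E_0\psi+e^{z(1+n\epsilon^2)+F(\epsilon)+F_\mu(\epsilon)}\int_E\mathbb E_f(1-\psi)\,d\Pi(f).$$

**Lemma 4.2 (Concentration).** Let $\mu=\sigma(\nu)$ and $g=\varsigma_n(\phi)\ge0$, with $\log\sigma$ and $\log(1+\varsigma_n)$ Lipschitz uniformly in $n$. Suppose that $n^{-r_1}\le\epsilon_n=o(1/\log n)$ and
$$F(\epsilon_n)+F_\mu(\epsilon_n)\le Cn\epsilon_n^2.\tag{1}$$
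Then the expected posterior mass of each of the following tends to zero:

1. any sets of prior mass at most $2\exp(-n\epsilon_n^2\log n)$;
2. the set $\{\|\mu-\mu_0\|_*+\|g-g_0\|_*>\epsilon_n\log n\}$.

**Lemma 4.3 (Approximation).** Under Assumptions 1–3, fix $\bar g'\in(\bar g,\sigma_\infty)$ and put $\bar r=r_2\wedge r_3$. For large $n$ there is $\phi_n$ with $\sigma(\phi_n)\le\bar g'$ and
$$\|\sigma(\phi_n)-g_0\|_2\le Cn^{-\bar r}\sqrt{\log n},\qquad\|\phi_n\|_{H^\beta(K)}\le Cn^{1/2-\bar r}(\log n)^2 .$$
If $g_0=g^{\rm osc}$, this holds with $\bar r=r_2$.

Take $\epsilon_n=n^{-r}(\log n)^2$. Since $\log\sigma$ is Lipschitz and $\sigma(\phi_n)\le\bar g'$, the inequality $\|\phi-\phi_n\|_\infty\le c\epsilon_n$ implies $\|g-g_0\|_*\le\epsilon_n$ for large $n$. By (G1) and (G2) in Appendix A.1,
$$F(\epsilon_n)\le C\|\phi_n\|_{H^\beta}^2+C\epsilon_n^{-D/\tau}\le Cn\epsilon_n^2 .$$
Moreover $\Psi(\mu_0)\in C^\alpha(S)$ and $r_0\ge r_1\wedge r_2$, so Lemma A.1(iii) gives $F_\mu(\epsilon_n)\le Cn\epsilon_n^2$. Thus (1) holds, and Lemma 4.2 with $\varsigma_n=\sigma$ concludes the proof. ∎

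### 4.2 Proof of Proposition 2

**Lemma 4.4 (Small prior mass).** Suppose Assumptions 2 and 3 hold. For all small $\epsilon$ and $w$:

(a) if $g_0$ is $g^{\rm osc}$ or $g^{(q)}$, then $F_1(\epsilon)\ge c\,\epsilon^{2-1/r_1}$;

(b) if $g_0=g^{\rm osc}$, then $F_1(\epsilon)\ge\epsilon^{2-1/r_2}|\log\epsilon|^{-C}$;

(c) if $g_0=g^{(q)}$, then $F(cw^{q+1/2})\wedge F_1(cw^{q+1})\ge w^{1-2\beta-2q\gamma}|\log w|^{-C}$.

Under Assumption 2 alone, (a) remains true, and (b) and (c) hold with $\gamma=0$ along sequences tending to zero.

Part (c) gives in particular $F(\epsilon)\ge\epsilon^{2-1/r_3}|\log\epsilon|^{-C}$.

Let $\varrho=r_1\wedge r_2$ in the first case of the proposition and $\varrho=r_1\wedge r_3$ in the second. The argument of Section 4.1 gives (1) with $\epsilon_n=n^{-\varrho}(\log n)^2$, and hence the upper bounds.

Let $\epsilon=n^{-\varrho}(\log n)^{-C'}$. By Lemma 4.4, $F_1(\epsilon)$ in the first case and $F(\epsilon)$ in the second are at least
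$$c\,n^{1-2\varrho}(\log n)^{C'(1/\varrho-2)-C}.$$
As $\varrho<1/2$, this exceeds $n\epsilon_n^2\log n$ for large $C'$. The first part of Lemma 4.2 gives the lower bounds. For the last assertion, argue in the same way with the bound on $F_1$ in (c), taking $w=n^{-1/(2(1+\gamma)q+2\beta)}(\log n)^{-C'}$. ∎

### 4.3 Proof of Proposition 3

No approximation result is available for a general link, so we deduce a prior mass bound from concentration itself. Suppose the lower limit is positive. Constants belong to $H^\beta(S)$, so $F_\mu(\epsilon)\le C\epsilon^{2-1/r_1}$. Lemma 4.1, with $\psi=0$ and $z$ a large constant, gives
$$F(n^{-\varrho})\le F(\epsilon)+C\epsilon^{2-1/r_1}+Cn\epsilon^2\tag{2}$$
for all large $n$ and small $\epsilon$. Also $F(\epsilon)<\infty$, because the Matérn prior charges every uniform neighbourhood of the continuous function $\Psi(g_0+\epsilon/2)$.

Put $\varrho'=\varrho\wedge r_1$ and choose $n=\lceil(\epsilon/2)^{-1/\varrho'}\rceil$ in (2). Since $F$ is non-increasing,
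$$F(\epsilon/2)\le F(\epsilon)+C\epsilon^{2-1/\varrho'}.$$
Summing over dyadic values of $\epsilon$, we obtain
$$F(\epsilon)\le C\epsilon^{2-1/\varrho'}\quad\text{for all small }\epsilon.\tag{3}$$

If $\varrho>r_1$, then (2) and (3) with $\epsilon=n^{-r_1}$ give $F(n^{-\varrho})\le Cn^{r_1D/\tau}$. But Lemma 4.4(a) gives $F(n^{-\varrho})\ge cn^{\varrho D/\tau}$. Hence $\varrho\le r_1$, and (3) holds with $\varrho'=\varrho$.

Comparing (3) with Lemma 4.4(b) or (c) along the sequence given there yields $\varrho\le r_2$ or $\varrho\le r_3$, respectively. This contradicts the choice of $\varrho$. ∎

### 4.4 Proof of Proposition 4

Since $g_0\ge0$, we have $|\varsigma_n(\phi)-g_0|\le|\phi-g_0|+n^{-1/2}$. Lemma A.1(iii), applied to $g_0$ and $\Psi(\mu_0)$, gives (1) with $\epsilon_n=n^{-r_0}$. The function $\log(1+\varsigma_n)$ is 1-Lipschitz, so Lemma 4.2 applies. ∎

## 5 Conclusion

Zeros of the triggering kernel can slow a Matérn posterior by a power of $n$, and we have identified that power. Among fixed bijective links, those with exponential tails are optimal, but none attains the classical rate over a Hölder class. Proposition 4 shows that the loss is caused by the link and can be removed.

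We have not determined the logarithmic factors or the exact $L_1$ exponent in the third regime. Priors with random hyperparameters or separable covariances are also outside our results.

## A Technical lemmas

### A.1 Matérn processes

Let $W$ be a Matérn process on a box $X\subset\mathbb R^D$. Write $\mathbb H$ for its reproducing kernel Hilbert space, $\mathbb H_1$ and $\mathbb B$ for the unit balls of $\mathbb H$ and $C(X)$, and $\varphi(\eta)=-\log P(W\in\eta\mathbb B)$. Fix $m=\lceil\beta\rceil$. We use three known facts.

**(G1)** $\mathbb H=H^\beta(X)$ with equivalent norms, and $\varphi(\eta)\le C\eta^{-D/\tau}$ for $\eta\le1$ (van der Vaart and van Zanten, 2011, Section 4.1 and Lemma 3).

**(G2)** For Borel $E$ and $v\in\mathbb H$, the Cameron–Martin formula and $\cosh\ge1$ give
$$P(W\in E+v)+P(W\in E-v)\ge2e^{-\|v\|_{\mathbb H}^2/2}P(W\in E).$$
In particular, $P(\|W-v\|_\infty\le\eta)\ge e^{-\|v\|_{\mathbb H}^2/2-\varphi(\eta)}$.

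**(G3)** Borell's inequality states that $P(W\in\eta\mathbb B+M\mathbb H_1)\ge\Phi(\Phi^{-1}(e^{-\varphi(\eta)})+M)$, where $\Phi$ is the standard normal distribution function.

For (G2) and (G3), see van der Vaart and van Zanten (2008b).

**Lemma A.1.**

(i) Let $\ell\le1$. If $u$ is supported on a set of volume $V$ and $|\nabla^ju|\le A\ell^{-j}$ on $X$ for $0\le j\le m$, then $\|u\|_{H^\beta(X)}\le CAV^{1/2}\ell^{-\beta}$.

(ii) If $T\ge\varphi(\eta)$, the set $\eta\mathbb B+\sqrt{8T}\,\mathbb H_1$ has probability at least $1-e^{-T}$. It is covered by at most $e^{5T}$ uniform balls of radius $3\eta$.

(iii) If $u\in C^\alpha(X)$, then $-\log P(\|W-u\|_\infty\le\epsilon)\le C\epsilon^{2-1/r_0}$ for $\epsilon\le1$.

*Proof.* (i) The extension operator of Stein (1970, Chapter VI) is bounded on both $L_2$ and $H^m$. Hölder's inequality in the Fourier domain then gives $\|u\|_{H^\beta}\le C\|u\|_2^{1-\beta/m}\|u\|_{H^m}^{\beta/m}$.

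(ii) The first claim follows from (G3) and $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$. Points of $\sqrt{8T}\,\mathbb H_1$ more than $2\eta$ apart have disjoint $\eta$-balls. Each such ball has mass at least $e^{-5T}$ by (G2), which gives the second claim.

(iii) Put $\alpha'=\alpha\wedge\tau<\beta$. Let $u_h$ be the mollification of $u$ at scale $h$ by a smooth compactly supported kernel whose moments of orders $1,\dots,\lceil\alpha\rceil$ vanish. Then $\|u_h-u\|_\infty\le Ch^{\alpha'}$ and $|\nabla^j(u_h-u_{2h})|\le Ch^{\alpha'-j}$. Summing (i) over dyadic scales gives $\|u_h\|_{H^\beta}\le Ch^{\alpha'-\beta}$. Take $h^{\alpha'}\asymp\epsilon$ and use (G1) and (G2). ∎

### A.2 Counting steep cubes

An affine change of variables, which affects only constants, makes $K$ the unit cube. For a dyadic cube $Q\subset K$, let $cQ$ denote its concentric dilation by $c$, and put
$$Q^*=3Q\cap K,\qquad M_Q=\sup_{Q^*}g_0 .$$
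Call $Q$ *flat* if $\inf_{Q^*}g_0\ge M_Q/2$, and *steep* otherwise.

**Lemma A.2.** Let $g_0\in\mathcal G_q^\alpha$. There are $C_0\ge1$ and $C$ such that the following holds whenever $M\ge C_0\ell^\alpha$. Steep cubes of side $\ell$ with $M_Q\ge M$ exist only if $\alpha>q$ and $M\le C\ell^q$. Their total volume is at most $C(\ell^\alpha/M)^{1/(\alpha-q)}$.

*Proof.* It suffices to treat $M\le M_Q<2M$ and then sum a geometric series. Let $G$ be the extension in Definition 1.

**Step 1: a derivative of order at least $q$ is large.** Let $x_Q$ be the centre of a steep cube, and put $u(z)=G(x_Q+\ell z)/M_Q$. Let $P$ be the Taylor polynomial of $u$ of degree $k$ at zero. On $[-12,12]^D$, the function $u-P$ and its derivatives up to order $k$ are $O(1/C_0)$. Split $P=P_{<q}+P_{\ge q}$ according to degree.

Suppose that $|u-P_{<q}|\le1/10$ on $[-12,12]^D$.

- If $q=1$, the oscillation of $u$ there is at most $1/5$.
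- If $q=2$, write $P_{<2}(z)=u(0)+\xi\cdot z$. Since $u\ge0$ and $u(0)\le1$, we have $12|\xi|_1\le11/10$. The oscillation of $u$ on $[-3/2,3/2]^D$ is then at most $3|\xi|_1+1/5<1/2$.

Both conclusions contradict steepness. So for large $C_0$, $|P_{\ge q}|$ exceeds $1/20$ somewhere on $[-12,12]^D$. In particular $k\ge q$, which means $\alpha>q$.

Fix a finite set $\mathcal V$ of unit vectors on which no non-zero homogeneous polynomial of degree at most $k$ vanishes identically. By equivalence of norms, $|\partial_v^jP(0)|\ge c_1$ for some $q\le j\le k$ and $v\in\mathcal V$, where $c_1$ depends only on $k$ and $D$. The coefficients of $P$ are bounded, since $|P|\le2$ on $[-1/2,1/2]^D$. For large $C_0$ it follows that $|\partial_v^ju|\ge c_1/4$ on a fixed neighbourhood of zero. Thus a fixed fraction of $Q$ lies in
$$E_{j,v}=\{x\in K:\ |G(x)|\le2M,\ |\partial_v^jG(x)|\ge\Lambda\},\qquad\Lambda=c_1M\ell^{-j}/4 .$$
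The derivatives of $G$ are bounded, so $\Lambda\le C$ and $M\le C\ell^j\le C\ell^q$.

**Step 2: the set $E_{j,v}$ is small.** Let $\zeta$ be the restriction of $G$ to a line with direction $v$. Cut the part of the line in $K$ into at most $C\Lambda^{-1/(\alpha-j)}$ intervals, on each of which $\zeta^{(j)}$ is within $\Lambda/4$ of a polynomial $\pi$ of degree at most $k$. In each interval, $\{|\zeta^{(j)}|\ge\Lambda\}$ is contained in $\{|\pi|\ge3\Lambda/4\}$. The latter set is a union of at most $2k+1$ intervals, on which $|\zeta^{(j)}|\ge\Lambda/2$.

We use the sublevel set estimate (Carbery et al., 1999, Proposition 2.1): on an interval where $|\zeta^{(j)}|\ge A$, the set $\{|\zeta|\le B\}$ has length at most $C_j(B/A)^{1/j}$. Here that length is at most $C\ell$. By Fubini's theorem,
$$|E_{j,v}|\le C\ell\Lambda^{-1/(\alpha-j)}\le C(\ell^\alpha/M)^{1/(\alpha-j)}\le C(\ell^\alpha/M)^{1/(\alpha-q)} .$$
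Summing over $j$ and $v$ completes the proof. ∎

### A.3 The first two events

Let $X_1$ be the first event of a sequence. Let $X_2$ be the first later point in the union of that sequence with an independent unit-rate Poisson process on $S$. A missing point takes a cemetery value. Write $\mathsf Q_f$ for the law of $(X_1,X_2)$, and $d_H$ for the $L_2$ distance between square roots of densities.

**Lemma A.3.**

(i) If $d_H(\mathsf Q_f,\mathsf Q_{f_0})\le c$, then $\|\mu-\mu_0\|_*+\|g-g_0\|_*\le Cd_H(\mathsf Q_f,\mathsf Q_{f_0})$.

(ii) If $\mu'/\mu$ and $(1+g')/(1+g)$ take values in $[e^{-\eta},e^\eta]$ with $\eta\le1$, then $d_H^2(\mathsf Q_f,\mathsf Q_{f'})\le2\eta^2$.

*Proof.* Let $\mathsf P_\lambda$ be the law of the earliest point of a Poisson process with intensity $\lambda$ on $S$. Its density on $S$ is $\lambda(t,s)R(t)$, where $R(t)$ is the probability of no point before $t$. We have $X_1\sim\mathsf P_\mu$. Given $X_1=x$, we have $X_2\sim\mathsf P_{\lambda^x}$, where $\lambda^x(y)=1+\mu(y)+g(y-x)$ for $y$ later than $x$, and $\lambda^x(y)=0$ otherwise.

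(i) Let $\lambda_0$ be bounded, so that $R_0\ge c$, and put $\delta=d_H(\mathsf P_\lambda,\mathsf P_{\lambda_0})$. Then $|\sqrt R-\sqrt{R_0}|\le\delta$, and so
$$\sqrt R\,|\sqrt\lambda-\sqrt{\lambda_0}|\le|\sqrt{\lambda R}-\sqrt{\lambda_0R_0}|+\delta\sqrt{\lambda_0}.$$
For small $\delta$, $R$ is bounded below, and therefore
$$\|\lambda-\lambda_0\|_*\le C\|\sqrt\lambda-\sqrt{\lambda_0}\|_2\le C\delta.\tag{4}$$
Applied to $X_1$, this bounds $\|\mu-\mu_0\|_*$. The triangle inequality also gives
$$\int d_H^2(\mathsf P_{\lambda^x},\mathsf P_{\lambda_0^x})\,\mathsf P_{\mu_0}(dx)\le4d_H^2(\mathsf Q_f,\mathsf Q_{f_0}).$$
The box $[0,1-a]\times[b,1-b]^d$ has positive $\mathsf P_{\mu_0}$-mass. It therefore contains a point $x$ at which the integrand is at most $Cd_H^2(\mathsf Q_f,\mathsf Q_{f_0})$. Since $x+K\subset S$, applying (4) at this $x$ and subtracting $\mu-\mu_0$ bounds $\|g-g_0\|_*$.

(ii) If $\lambda'=\lambda e^u$ with $|u|\le\eta$, then
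$$KL(\mathsf P_\lambda,\mathsf P_{\lambda'})=\int R\lambda(e^u-1-u)\le\eta^2.$$
Apply this to both points, and use the chain rule and $d_H^2\le KL$. ∎

## B Proofs of other results

### B.1 Proof of Lemma 4.1

Let $\mathcal B=\{\|\mu-\mu_0\|_\infty\le\epsilon,\ \|g-g_0\|_*\le\epsilon\}$. On $\mathcal B$ we have $\mu\ge\underline\mu/2$. For one sequence, the inequality $\log y\le y-1$ and Cauchy–Schwarz give
$$KL(f_0,f)\le\mathbb E_0\int_S\frac{(\lambda^1_x(f)-\lambda^1_x(f_0))^2}{\lambda^1_x(f)}dx\le\mathbb E_0(1+N^1(S))^2\Big\{\frac{2\epsilon^2}{\underline\mu}+\int_K\frac{(g-g_0)^2}{\underline\mu/2+g}\Big\}\le C\epsilon^2 .$$
In the last step we used $1+|g-g_0|\le C(\underline\mu/2+g)$. The second moment is finite because $N^1(S)$ is dominated by the value at time one of a birth process with rates $\bar\mu+\bar gj$, $j\ge0$.

Put $Z=\int\log(L(f_0)/L(f))\,d\Pi(f\mid\mathcal B)$. The negative part of each log-likelihood ratio has mean at most one, so $\mathbb E_0Z_+\le1+Cn\epsilon^2$. By Jensen's and Markov's inequalities, with probability at least $1-C/z$,
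$$\int\frac{L(f)}{L(f_0)}d\Pi(f)\ge\Pi(\mathcal B)e^{-Z}\ge e^{-F(\epsilon)-F_\mu(\epsilon)-z(1+n\epsilon^2)} .$$
On this event, bound $\Pi(E\mid N)$ by $\psi+(1-\psi)\Pi(E\mid N)$ and apply Fubini's theorem to the numerator. ∎

### B.2 Proof of Lemma 4.2

Use Lemma 4.1 with $\epsilon=\epsilon_n$ and $z=\sqrt{\log n}$, and put $T=n\epsilon_n^2\log n$. The exponential factor is $e^{o(T)}$. Taking $\psi=0$ proves the first part.

By (G1), $\varphi(\epsilon_n)\le T$ for large $n$. The first part and Lemma A.1(ii) allow us to restrict both latent functions to $\epsilon_n\mathbb B+\sqrt{8T}\,\mathbb H_1$. By Lemma A.3(ii), this sieve splits into at most $e^{10T}$ pieces of $d_H$-diameter at most $C\epsilon_n$. By Lemma A.3(i), every $f$ in the set of the second part satisfies $d_H(\mathsf Q_f,\mathsf Q_{f_0})\ge c\epsilon_n\log n$.

Given two laws at Hellinger distance $\delta$, there is a test of the first against the $\delta/2$-ball around the second, based on $n$ observations, whose errors are at most $e^{-cn\delta^2}$ (Ghosal and van der Vaart, 2017, Appendix D). Take the maximum of these tests over the pieces meeting our set, and average over the auxiliary Poisson processes. Both errors of the resulting test are at most $\exp(10T-cT\log n)$. Lemma 4.1 concludes the proof. ∎

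### B.3 Proof of Lemma 4.3

On $(0,\bar g']$, Assumption 3 gives
$$|\Psi(y)|\le Cy^{-\gamma}\log(2+1/y),\qquad|\Psi^{(j)}(y)|\le Cy^{-j-\gamma}\quad(1\le j\le m).\tag{5}$$
Use the notation of Appendix A.2, with $C_0$ large. Define the tolerance at scale $\ell$ by
$$\delta_\ell=C_0\big(n^{-1/2}\ell^{-\beta}\big)^{1/(1+\gamma)},\qquad\text{so that}\qquad\ell^{-\beta}\delta_\ell^{-\gamma}\asymp\sqrt n\,\delta_\ell.\tag{6}$$
Let $h$ be the largest power of two with $h^\alpha\le n^{-r_2}$. Then $\delta_h\asymp h^\alpha\asymp n^{-r_2}$, and $\delta_\ell\ge C_0\ell^\alpha$ for $\ell\le h$. Put $\ell_*=n^{-1/(2(1+\gamma)q+2\beta)}$, so that $\delta_{\ell_*}=C_0\ell_*^q$.

**Step 1: the partition.** Start with the dyadic cubes of side $h$. Whenever a cube of side $\ell$ is steep and has $M_Q\ge\delta_\ell$, split it into its $2^D$ children. By Lemma A.2, splitting requires $\alpha>q$ and $\delta_\ell\le C\ell^q$, hence $\ell\ge c\ell_*$. The procedure therefore stops after $O(\log n)$ generations, and the tolerances of the final cubes tend to zero uniformly.

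Let $V_\ell$ be the total volume of the final cubes of side $\ell$. We have $V_h\le1$. For $\ell<h$, Lemma A.2 applied to the parent cubes gives
$$\delta_\ell^2V_\ell\le C\delta_\ell^2(\ell^\alpha/\delta_\ell)^{1/(\alpha-q)}.$$
For fixed $n$, the right side is a multiple of a power of $\ell$, so it is largest at an end of the range of scales. At $\ell\asymp h$ it is of order $n^{-2r_2}$. At $\ell\asymp\ell_*$ it is of order $\ell_*^{2q+1}=n^{-2r_3}$. Hence, at every scale,
$$\delta_\ell^2V_\ell\le Cn^{-2\bar r}.\tag{7}$$

**Step 2: neighbouring cubes have comparable sizes.** Suppose final cubes $Q,Q'$ have sides $\ell$ and $\ell'\le\ell/16$, and that $2Q$ meets $2Q'$. The parent $Q''$ of $Q'$ then satisfies $3Q''\subset3Q$. If $Q$ is flat, so is $Q''$. If $M_Q<\delta_\ell$, then $M_{Q''}<\delta_\ell\le\delta_{2\ell'}$. In either case $Q''$ would not have been split, which is a contradiction.

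The cubes $2Q$ therefore have bounded overlap. Normalising bump functions that equal one on $Q$ gives a smooth non-negative partition of unity $(\theta_Q)$ on $K$. Each $\theta_Q$ is supported in $2Q$ and satisfies $|\nabla^j\theta_Q|\le C\ell^{-j}$, where $\ell$ is the side of $Q$.

**Step 3: local approximation.** Let $Q$ be a final cube of side $\ell$. If $M_Q<\delta_\ell$, let $\phi_Q$ be the constant $\Psi(\delta_\ell)$.

Otherwise $Q$ is flat. Let $P_Q$ be the Taylor polynomial of $g_0$ of degree $k$ at its centre, and put $\phi_Q=\Psi(P_Q)$. On $Q^*$ we have $|P_Q-g_0|\le C\ell^\alpha\le\delta_\ell/4$, so $M_Q/4\le P_Q\le5M_Q/4$. Markov's inequality for polynomials gives $|\nabla^jP_Q|\le CM_Q\ell^{-j}$ there.

In both cases $\sigma(\phi_Q)\le\bar g'$ for large $n$. By (5) and the chain rule, on $Q^*$,
$$|\sigma(\phi_Q)-g_0|\le\delta_\ell,\qquad|\nabla^j\phi_Q|\le C\ell^{-j}\delta_\ell^{-\gamma}\log n\quad(0\le j\le m).\tag{8}$$

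**Step 4: patching.** Put $\phi_n=\sum_Q\theta_Q\phi_Q$. Since $\sigma$ is increasing, $\sigma(\phi_n(x))$ lies between the smallest and largest values of $\sigma(\phi_Q(x))$ over cubes with $x\in2Q$. Thus $\sigma(\phi_n)\le\bar g'$, and by (7) and (8),
$$\|\sigma(\phi_n)-g_0\|_2^2\le C\sum_\ell\delta_\ell^2V_\ell\le Cn^{-2\bar r}\log n .$$
Now group the terms of $\phi_n$ by side length. Lemma A.1(i) and (6)–(8) give
$$\|\phi_n\|_{H^\beta}\le C\log n\sum_\ell\ell^{-\beta}\delta_\ell^{-\gamma}V_\ell^{1/2}\le C\sqrt n\log n\sum_\ell\delta_\ell V_\ell^{1/2}\le Cn^{1/2-\bar r}(\log n)^2 .$$

**Step 5: the kernel $g^{\rm osc}$.** Write $h=2^{-J}$ and put $G_J=y_J+\sum_{j\le J}y_j\chi_j^p$. Then $|G_J-g^{\rm osc}|\le y_J$. For $j\le J$ and $\zeta=2^{j-J}$, considering the cases $\chi_j\ge\zeta$ and $\chi_j<\zeta$ separately gives
$$|\nabla^i\chi_j^p|\le C2^{ij}\chi_j^{(p-i)_+}\le C2^{ij}\zeta^{-i}(\chi_j^p+\zeta^p).$$
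Since $y_j\zeta^p\le y_J$ and the supports are disjoint, $|\nabla^iG_J|\le Ch^{-i}G_J$. By (5), the function $\phi_n=\Psi(G_J)$ satisfies $|\nabla^i\phi_n|\le Ch^{-i}\delta_h^{-\gamma}\log n$. Lemma A.1(i) and (6) give $\|\phi_n\|_{H^\beta}\le Cn^{1/2-r_2}\log n$. ∎

### B.4 Proof of Lemma 4.4

**Part (a).** The range of $g_0$ contains an interval, and $\sigma'>0$ on a dense open set. So there is a box $U\subset K$ on which $\phi_0=\Psi(g_0)$ stays in a compact interval where $\sigma'>0$. On $U$ we have $|\phi-\phi_0|\wedge1\le C|g-g_0|$. Any two elements $\phi,\phi'$ of $E=\{\phi:\|g-g_0\|_1\le\epsilon\}$ therefore satisfy
$$\int_U\big(|\phi-\phi'|\wedge1\big)\le C\epsilon .$$

Place $M\asymp w^{-D}$ disjoint smooth bumps of width $w$ and height $\kappa\le1/2$ in $U$. By the Varshamov–Gilbert bound, there are $e^{cM}$ signed sums $v$ of these bumps at mutual $L_1$-distance at least $c\kappa$. Take $\kappa$ to be a large multiple of $\epsilon$. Then the sets $E+v$ are pairwise disjoint, and so are the sets $E-v$.

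Lemma A.1(i) gives $\|v\|_{\mathbb H}^2\le C\kappa^2w^{-2\beta}$. Summing (G2) over $v$, we obtain
$$\Pi(E)\le\exp(-cw^{-D}+C\kappa^2w^{-2\beta}).$$
Taking $w$ to be a large multiple of $\kappa^{1/\tau}$ gives $F_1(\epsilon)\ge c\epsilon^{-D/\tau}=c\epsilon^{2-1/r_1}$.

For the remaining parts, let $\mathcal S(\eta,B)$ be the set of functions $\phi=u+v$ on $K$ with $\|u\|_{H^\beta(\mathbb R^D)}\le B$ and $\|v\|_\infty\le\eta$. By (G1) and Lemma A.1(ii),
$$\Pi(\phi\notin\mathcal S(\eta,B))\le e^{-cB^2}\quad\text{if }B^2\ge C(\eta\wedge1)^{-D/\tau}.\tag{9}$$

**Part (b).** Let $w=2^{-j}$ with $j$ large, let $e_1$ be the time direction, and put
$$\Omega_j=\Psi(y_j/2)-\Psi(y_{j+1}/2).$$
There is a set $E_j\subset B_j$ of volume at least $cj^{-2}$ such that, for $x\in E_j$ and $0\le i\le m$, the value $g_0(x+iwe_1)$ is $y_j$ for even $i$ and zero for odd $i$.

Suppose $\|g-g_0\|_1\le cy_jj^{-2}$ with $c$ small. By Markov's inequality, for $x$ in at least half of $E_j$, we have $|g-g_0|\le y_{j+1}/2$ at all $m+1$ points. Then $\phi\ge\Psi(y_j/2)$ at the even points and $\phi\le\Psi(y_{j+1}/2)$ at the odd points. The $m$-th time difference with step $w$ therefore satisfies
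$$|\Delta_w^m\phi(x)|\ge2^{m-1}\Omega_j .$$

If $\phi=u+v\in\mathcal S(\Omega_j/4,B)$, then $|\Delta_w^mu(x)|\ge2^{m-2}\Omega_j$ at these $x$. Since $m\ge\beta$, Plancherel's theorem gives
$$c\,\Omega_j/j\le\|\Delta_w^mu\|_2\le Cw^\beta B .$$
Thus our $L_1$-ball misses $\mathcal S(\Omega_j/4,\,c\,\Omega_j2^{j\beta}/j)$ for small $c$. Whenever $\Omega_j\ge j^{-2}$, (9) applies and gives
$$F_1(cy_jj^{-2})\ge c\,\Omega_j^2\,2^{2j\beta}j^{-2}.$$

Under Assumption 3, $\Omega_j\ge cy_j^{-\gamma}$ for all large $j$. Since $2-1/r_2=-2\gamma-2\beta/\alpha$, monotonicity of $F_1$ proves (b).

Under Assumption 2 alone, the series $\sum_j\Omega_j$ telescopes to $+\infty$. Hence $\Omega_j\ge j^{-2}$ infinitely often, which proves (b) with $\gamma=0$ along a sequence.

**Part (c).** Put
$$\Theta(t)=\Psi(\vartheta(0)t^q),\qquad O(w)=\Theta(2w)-\Theta(w/4).$$
Let $\rho=8^{-i_0}$, where the integer $i_0\ge1$ is chosen below. Fix a box $[0,w_0]\times U\subset K$ on which $\vartheta/\vartheta(0)\in[2^{-1/2},2^{1/2}]$. Call a point of this box *good* if
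$$\tfrac12\vartheta(0)t^q\le g(t,s)\le2\vartheta(0)t^q .$$
At a good point, $\Theta(t/2)\le\phi(t,s)\le\Theta(2t)$. At any other point, $|g-g_0|\ge\vartheta(0)t^q/5$.

Suppose $\phi=u+v\in\mathcal S(\eta,B)$ and that, for a small constant $c_\rho$,
$$\|g-g_0\|_*\le c_\rho w^{q+1/2}\qquad\text{or}\qquad\|g-g_0\|_1\le c_\rho w^{q+1}.\tag{10}$$
The points of $[\rho w/16,w]\times U$ that are not good then have volume at most $|U|\rho w/64$. Moreover $\int\|u(\cdot,s)\|^2_{H^\beta(\mathbb R)}ds\le CB^2$. We can therefore fix $s\in U$ such that $\|u(\cdot,s)\|_{H^\beta(\mathbb R)}\le CB$ and all $t\in[\rho w/16,w]$ are good outside a set of length $\rho w/32$.

Split $u(\cdot,s)$ at frequency $1/w$. By Cauchy–Schwarz, the high-frequency part is bounded by $CBw^{\beta-1/2}$, and the $m$-th derivative of the low-frequency part by $CBw^{\beta-1/2-m}$. Taylor's theorem gives a polynomial $P$ of degree less than $m$ with
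$$\sup_{0\le t\le w}|\phi(t,s)-P(t)|\le\eta':=\eta+CBw^{\beta-1/2}.$$

The good points of $[w/2,w]$ have total length at least $w/4$, and $|P-\Theta(w/4)|\le O(w)+\eta'$ at each of them. The Remez and Markov inequalities for polynomials give
$$\sup_{[0,w]}|P'|\le C_m\,\frac{O(w)+\eta'}{8w},$$
with $C_m$ depending only on $m$. Choose good points $t_1\in[\rho w/16,\rho w/8]$ and $t_2\in[4\rho w,8\rho w]$. Then
$$O(\rho w)\le\phi(t_2,s)-\phi(t_1,s)\le C_m\rho\,(O(w)+\eta')+2\eta' .$$
Require $C_m\rho\le1/2$. We have shown that
$$\Omega(w):=O(\rho w)-C_m\rho\,O(w)\le3\eta+CBw^{\beta-1/2}.$$
If $\Omega(w)>0$, both balls in (10) therefore miss $\mathcal S(\Omega(w)/6,\,c\,\Omega(w)w^{1/2-\beta})$ for small $c$. For small $w$ with $\Omega(w)\ge|\log w|^{-2}$, (9) gives
$$F(c_\rho w^{q+1/2})\wedge F_1(c_\rho w^{q+1})\ge c\,\Omega(w)^2w^{1-2\beta}.$$

Under Assumption 3, $O(w)\asymp w^{-q\gamma}$. Taking $\rho$ small enough gives $\Omega(w)\ge cw^{-q\gamma}$ for all small $w$, which proves (c).

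Under Assumption 2 alone, put $w_i=8^{-i}$. The series $\sum_iO(w_i)$ telescopes to $+\infty$. If $\Omega(w_i)\le i^{-2}$ for all large $i$, then $O(w_{i+i_0})\le O(w_i)/2+i^{-2}$, which would make this series converge. Hence $\Omega(w_i)>i^{-2}$ infinitely often, and (c) holds with $\gamma=0$ along a sequence. ∎
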